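# Stable Nonstationary Limits of the BFGS Gradient Sampling Algorithm on Generic Smooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS gradient sampling algorithm of Curtis and Que was published with a theorem asserting that, with probability one, all of its cluster points are stationary. It is shown that, with the published parameter values, this conclusion fails for an open dense subset of the nonconvex $C^3$ functions with bounded sublevel sets, in every dimension. For each such function, an open set of initial points and matrices produces convergence to nonstationary points. For the convex functions in the same class, the conclusion holds. The false limits are located by the Newton direction: every point at which the Hessian is nonsingular and this direction points uphill is the limit of a run, and the failure is stable if the Hessian has exactly one negative eigenvalue. For locally quadratic functions, a point at which the direction points downhill is almost surely not a limit.

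**Keywords** nonconvex optimization, quasi-Newton methods, damped updates, gradient sampling, nonstationary limits

**Mathematics Subject Classification** 65K05 · 90C26 · 90C53

## 1 Introduction

We determine how much of the convergence guarantee for the BFGS gradient sampling (BFGS-GS) algorithm of Curtis and Que [4] can hold for smooth objective functions. The algorithm takes damped BFGS steps as long as two inexpensive tests are passed, and otherwise resorts to gradient sampling [2, 10]. According to [4, Theorem 3.1], for any initial point and matrix, almost surely either the objective values tend to $-\infty$ or every cluster point is stationary.

The proof of that theorem shows that the sampling radius vanishes, and then infers stationarity. The inference requires a positive lower bound on the inverse Hessian approximations, since gradients are measured in the norms that they define. Such a bound is established only for matrices computed after a test has failed. The other matrices come from a version of Powell's damping [14] applied to the inverse approximation, a device also used in [9]. This update shrinks the matrix whenever it encounters negative curvature. Since step sizes are capped, on a concave stretch of a function of one variable the steps can decay geometrically while both tests are passed.

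In several variables, one might expect such a collapse to require an exact symmetry. The shrinking direction of the matrix must stay aligned with a changing gradient, to an accuracy that improves geometrically. We show that no symmetry is required, and that the update can maintain the alignment by itself. For the parameter values in [4], our results are as follows; the conditions for other values appear in Assumption 2.1 and Theorem 3.1.

- Every point at which a $C^3$ function has a nonsingular Hessian and an uphill Newton direction is the limit of a run. That run never samples a gradient, and it passes the termination test of [4] for every tolerance.
- If the Hessian at that point has exactly one negative eigenvalue, then runs of this kind, with nearby limits, arise from an open set of initial points and matrices. They persist under $C^3$-small changes of the function.
- The sign condition is sharp: if the function is quadratic near a point and the Newton direction there points downhill, then convergence to that point has probability zero.
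- Among $C^3$ functions with bounded sublevel sets, the guarantee of stationarity holds for the convex ones and fails, on an open set of initial data, for an open dense subset of the others.

The closest earlier counterexamples concern undamped BFGS with Wolfe or exact line searches. Dai [6], Mascarenhas [11], and Diao [7] construct smooth nonconvex functions on which the iterates cycle or diverge. Xie [15] constructs convex nonsmooth functions on which they converge to a nonstationary kink and, as we do, analyzes a rescaled iteration. In those works the objective function is designed for the failing trajectory. Our results concern the damped method only, but the function is given in advance and the failure occurs on open sets.

The defect studied here differs from the one identified in [1], which concerns the measure of the set of points of differentiability. The later algorithms in [3, 5] use a different safeguard and are not covered by our examples. It is remarked in [5] that damping with the current matrix does not ensure the bounds used in that paper.

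In §2, we describe the algorithm and establish properties of its line search and update. The main results are proved in §3. Examples with the published parameter values, including some with the default initial matrix, are the subject of §4.

### Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_W^2:=x^TWx$ for $W\succ0$. The vector $\nabla^3f(x)[v,v]$ is the second derivative of $\nabla f$ at $x$ along $v$. Where the Hessian is nonsingular, we define
$$\chi(x):=\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x).$$
The Newton direction $-\nabla^2f(x)^{-1}\nabla f(x)$ points uphill if $\chi(x)<0$ and downhill if $\chi(x)>0$. In either case, $x$ is nonstationary.

## 2 Algorithm Description

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, so the steps in [4] that avoid points of nondifferentiability have no effect. The parameters are $\nu,\xi>0$, $\psi,\gamma,\mu\in(0,1)$, $0<\underline\eta<\overline\eta<1$, $0<\underline\alpha\le\overline\alpha$, and integers $0\le\underline J\le\overline J$ and $p\ge n+1$. (Our $\mu$ is $\underline\mu$ in [4].) We define
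$$\alpha:=\overline\alpha\big(1-(1-\gamma)^{\underline J+2}\big),\qquad \sigma:=\alpha+\mu-1,\qquad \kappa:=(1-\mu)/\mu^2 .$$

**Assumption 2.1** *We have $\underline J<\overline J$ and $\underline\alpha\le\alpha$, and the number of points sampled in an iteration is bounded.*

This assumption is in force throughout. It holds for the implementation in [4], which also has $\sigma>0$. Our results do not depend on whether $\xi$ obeys the upper bound in [4, (3.1)].

### 2.1 Main algorithm

**Algorithm 1 (BFGS-GS).** Given $x_0$, $W_0\succ0$, and $\epsilon_0>0$, set $X_0:=\{x_0\}$ and repeat the following for $k=0,1,\dots$

1. Stop if $\nabla f(x_k)=0$. Otherwise, let $\hat g_k$ be the element of least $W_k$-norm in $\operatorname{conv}\nabla f(X_k)$, and set $d_k:=-W_k\hat g_k$.
2. Compute $\alpha_k$ as in §2.2. Set $s_k:=\alpha_kd_k$, $x_{k+1}:=x_k+s_k$, and $t_k:=\nabla f(x_{k+1})-\nabla f(x_k)$.
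3. If $\xi\|d_k\|\le\|\hat g_k\|_{W_k}\le\nu\epsilon_k$ and $\alpha_k>0$, set $\epsilon_{k+1}:=\psi\epsilon_k$. Otherwise, set $\epsilon_{k+1}:=\epsilon_k$.
4. Call the iteration *regular* if
$$\|\hat g_k\|_{W_k}\ge\xi\|d_k\|\quad\text{and}\quad\alpha_k\ge\underline\alpha. \tag{2.1}$$
In that case, set $X_{k+1}:=\{x_{k+1}\}$. Otherwise, let $X_{k+1}$ consist of $x_{k+1}$, the points of $X_k$ in the ball of radius $\epsilon_{k+1}$ about it, and one or more independent uniform samples from that ball. Discard the oldest points other than $x_{k+1}$ until $|X_{k+1}|\le p+1$.
5. If $s_k=0$ or $t_k=0$, set $W_{k+1}:=W_k$. Otherwise, apply the update of §2.3 if the iteration is regular, and use a safeguarded limited memory matrix if it is not.

The only property of the limited memory matrices that we need is [4, Lemma 2.8(c)]: their eigenvalues lie in an interval $[\Lambda_1,\Lambda_2]\subset(0,\infty)$ determined by the parameters.

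### 2.2 Line search

For a trial step size $\theta$, the Armijo and curvature conditions are
$$f(x_k)-f(x_k+\theta d_k)>\underline\eta\,\theta\|\hat g_k\|^2_{W_k}, \tag{2.2a}$$
$$\nabla f(x_k+\theta d_k)^Td_k\ge\overline\eta\,\nabla f(x_k)^Td_k. \tag{2.2b}$$
If $d_k=0$, the search returns $\gamma\overline\alpha$. Otherwise, starting from $[l,l']=[0,\overline\alpha]$, trial $j=0,1,\dots$ sets $\theta:=(1-\gamma)l+\gamma l'$ and proceeds as follows.

- If $j>\overline J$ and $|X_k|\le p$, return $0$.
- If $j>\underline J$, reset $l:=0$.
- If (2.2a) holds, and either (2.2b) holds or $j>\underline J$, return $\theta$.
- Otherwise, set $l':=\theta$ if (2.2a) fails, and $l:=\theta$ if it holds.

We call iteration $k$ *concave* if $X_k=\{x_k\}$, the first inequality in (2.1) holds, and $f$ is $C^2$ near the segment $[x_k,x_k+\overline\alpha d_k]$ with $d_k^T\nabla^2f\,d_k<0$ on it.

**Lemma 2.2** *A concave iteration is regular, with $\alpha_k=\alpha$ and $s_k^Tt_k<0$.*

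*Proof* The derivative of $f(x_k+\theta d_k)$ starts at $-\|\hat g_k\|_{W_k}^2<0$ and strictly decreases. Hence every trial satisfies (2.2a) and violates (2.2b), so trial $j$ is $\overline\alpha(1-(1-\gamma)^{j+1})$. Trial $\underline J+1\le\overline J$ is accepted. The other claims follow from Assumption 2.1 and the decrease of the derivative. □

We say that a run *stalls* if all of its iterations are concave and $\{x_k\}$ converges to a nonstationary point. Such a run draws no samples, so it is deterministic. By (2.2a), it has $\|\hat g_k\|_{W_k}\to0$, and hence $\epsilon_k\to0$. For every $\epsilon_f>0$, it therefore eventually passes the termination test [4, (4.1)], which requires $\epsilon_k\le\epsilon_f$, $\xi\|d_k\|\le\|\hat g_k\|_{W_k}\le\epsilon_f$, and $\alpha_k>0$.

### 2.3 Hessian approximation strategy

We drop the iteration index and let $T:=t^TWt$. The damped update is
$$\delta:=\begin{cases}1&\text{if }s^Tt\ge\mu T,\\[2pt] \dfrac{(1-\mu)T}{T-s^Tt}&\text{otherwise,}\end{cases}\qquad r:=\delta s+(1-\delta)Wt,$$
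$$W_+:=\Big(I-\frac{rt^T}{\rho}\Big)W\Big(I-\frac{tr^T}{\rho}\Big)+\frac{rr^T}{\rho},\qquad \rho:=r^Tt=\max\{s^Tt,\mu T\}. \tag{2.3}$$
Standard properties of the BFGS formula [12, Chapter 6] give
$$W_+\succ0,\qquad W_+t=r,\qquad W_+^{-1}\preceq W^{-1}+tt^T/\rho. \tag{2.4}$$

The next lemma limits the directions in which the matrix can collapse on a quadratic. It is in the spirit of Fletcher's eigenvalue monotonicity [8], but allows damping and an indefinite Hessian.

**Lemma 2.3** *Let $H$ be symmetric, $s=Ht$ with $t\ne0$, and $\beta\in(0,1]$. If $W\succ0$ and $W\succeq\beta H$, then $W_+\succeq\beta H$.*

*Proof* Let $E:=W-\beta H$ and $P:=\rho-\beta s^Tt$. Any vector can be written as $y=y_0+\theta t$ with $r^Ty_0=0$, and then
$$y^T(W_+-\beta H)y=y_0^TEy_0-2\beta\theta\,s^Ty_0+P\theta^2. \tag{2.5}$$
If $\delta=1$, then $s^Ty_0=0$ and $P\ge0$, so (2.5) is nonnegative.

Otherwise, $\rho=\mu T>s^Tt$ and $P\ge\beta(\rho-s^Tt)>0$. With $P':=t^TEt=P+(1-\mu)T$, we find
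$$\frac{\delta}{1-\delta}+\beta=\frac{(1-\mu)T}{\rho-s^Tt}+\beta\ge\frac{\beta P'}{P}.$$
Since $r^Ty_0=0$, we have $y_0^TEt=-\big(\frac{\delta}{1-\delta}+\beta\big)s^Ty_0$. The Cauchy–Schwarz inequality for $E\succeq0$ and the bound $P'\ge P$ yield
$$y_0^TEy_0\ge (y_0^TEt)^2/P'\ge\beta^2(s^Ty_0)^2/P.$$
Thus (2.5) is at least $(\beta s^Ty_0-P\theta)^2/P\ge0$. □

## 3 Convergence Analysis

In this section, we prove the following two theorems.

**Theorem 3.1** *Let $f_*$ be $C^3$ near a closed ball $U$ centered at $x_*$, and let $A_*:=\nabla^2f_*(x_*)$ be nonsingular.*

*(a) If $\chi(x_*)<0$, then some run of Algorithm 1 on $f_*$ stalls with limit $x_*$.*

*(b) Suppose that $\chi(x_*)<0$, that $A_*$ has exactly one negative eigenvalue, and that $\sigma>0$. Then there is a nonempty open set of pairs $(x_0,W_0)$ from which the run stalls with limit in $U$, for $f_*$ and for every $f$ sufficiently close to $f_*$ in $C^3(U)$.*

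*(c) If $\chi(x_*)>0$ and $f_*$ is quadratic on $U$, then, for any initial data, the run on $f_*$ converges to $x_*$ with probability zero.*

The runs constructed for (a) and (b) evaluate the objective only in $U$. These parts therefore also apply within a smooth piece of a nonsmooth function.

Let $\mathcal F$ be the set of $C^3$ functions on $\mathbb R^n$ with bounded sublevel sets, with the topology of $C^3$ convergence on compact sets.

**Theorem 3.2** *(a) If $f\in\mathcal F$ is convex, then, for any initial data, almost surely Algorithm 1 stops at a minimizer or all of its cluster points are minimizers.*

*(b) The nonconvex members of $\mathcal F$ contain an open dense subset in which every function has a stalling run. If $\sigma>0$, every function in this subset has a nonempty open set of pairs $(x_0,W_0)$ from which the run stalls.*

### 3.1 The rescaled iteration

In this subsection, $f_*$, $x_*$, and $U$ are as in Theorem 3.1, with $\chi(x_*)<0$. For $f$ near $f_*$ in $C^3(U)$ and $x$ near $x_*$, let
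$$g:=\nabla f(x),\qquad A:=\nabla^2f(x),\qquad a:=-1/\chi(x)>0,\qquad v:=-aA^{-1}g.$$
Then $v=v(x)$ is a $C^1$ vector field satisfying
$$g^Tv=1,\qquad Av=-ag,\qquad v^TAv=-a. \tag{3.1}$$
A subscript $*$ indicates a value at $(f_*,x_*)$. Define
$$\Pi:=I-g_*v_*^T,\qquad V:=v_*^\perp,\qquad M:=\Pi A_*=A_*+a_*g_*g_*^T,\qquad c:=\Pi\,\nabla^3f_*(x_*)[v_*,v_*].$$
The matrix $M$ has range $V$ and kernel spanned by $v_*$. It therefore maps $g^\perp$ bijectively onto $V$, with uniformly bounded inverse, when $g$ is near $g_*$. Differentiating $Av=-ag$ along $v_*$ and applying $\Pi$, which annihilates $g_*$, gives
$$M\,(Dv)_*\,v_*=-c. \tag{3.2}$$

We describe a matrix $W\succ0$ at $x$ by
$$\omega:=g^TWg,\quad u:=\frac{Wg}{\omega},\quad Z:=W-\omega uu^T,\quad b:=\frac{u-v}{\omega},\quad z:=\frac{\frac12\alpha c-Mb}{a_*}. \tag{3.3}$$
Here $Z\succeq0$ has kernel spanned by $g$, while $b\in g^\perp$ and $z\in V$. Conversely, any $\omega>0$, any such $Z$, and any $z\in V$ determine a unique $W\succ0$. Both conversions are continuous, also jointly in $(f,x)$. We call $(x,\omega,Z,z)$ the *state*.

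The scalar $\omega$ measures the collapse of the matrix. The vector $z$ records the discrepancy between the search direction and the Newton line, magnified by $1/\omega$. As $\omega\to0$, its evolution is governed by
$$F(Z,z):=\frac z\mu-\frac1{\mu^2}\Big(\sigma-\frac{\kappa}{a_*}z^TZz\Big)MZz+h,\qquad h:=\frac{\alpha(1+\mu)}{2\mu a_*}\,c\in V. \tag{3.4}$$

**Lemma 3.3** *Fix $R>0$ and consider states with $\|Z\|\le R$ and $\|z\|\le R$. Let*
$$\Delta:=\|f-f_*\|_{C^3(U)}+\|x-x_*\|+\omega,\qquad \mu':=(1+\mu)/2.$$
*There is a constant $C$ such that, for all sufficiently small $\Delta$, the iteration from this state with sample set $\{x\}$ is concave and yields*
$$\omega_+\le\mu'\omega,\qquad \|x_+-x\|+\|Z_+-Z\|\le C\omega. \tag{3.5}$$
*Moreover, $z_+=F(Z,z)+o(1)$ uniformly as $\Delta\to0$.*

*Proof* All estimates below are uniform over the states considered. The vector $b$ is bounded, so $u=v+\omega b=v_*+o(1)$. The search direction is $-\omega u$, and along the search segment $u^T\nabla^2f\,u=-a_*+o(1)$. Also, $\omega\ge\xi^2\omega^2\|u\|^2$ for small $\omega$. The iteration is thus concave, and $s=-\alpha\omega u$ by Lemma 2.2.

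*The gradient difference.* By Taylor's theorem and (3.1),
$$t=\alpha a\omega\,g-\alpha\omega^2Ab+\tfrac12\alpha^2\omega^2\nabla^3f(x)[v,v]+o(\omega^2).$$
Let $\lambda:=u^Tt=\alpha a\omega+O(\omega^2)$ and $y:=(I-gu^T)t/(\lambda\omega)$. Since $I-gu^T$ annihilates $g$ and tends to $\Pi$,
$$t=\lambda(g+\omega y),\qquad u^Ty=0,\qquad y=z+o(1).$$
Put $q:=Zy$, $S:=y^TZy$, and $N:=1+\omega S$. Then $g^Tq=0$ and, exactly,
$$Wt=\lambda\omega(u+q),\qquad T=\lambda^2\omega N,\qquad s^Tt=-\alpha\lambda\omega.$$

*The damped pair.* It follows that
$$\rho=\mu\lambda^2\omega N,\qquad \delta=\frac{(1-\mu)\lambda N}{\alpha+\lambda N}=(1-\mu)a\omega+O(\omega^2).$$
In particular, $\lambda-\delta=\sigma a\omega+O(\omega^2)$. The vector $r$ has the form
$$r=\lambda\omega\big(\mu_1u+(1-\delta)q\big),$$
and $r^Tt=\rho$ gives $\mu_1=\mu N-(1-\delta)\omega S$. Set
$$\vartheta:=\frac{\mu_1}{\mu N}=1-\frac{\omega S}{\mu}+O(\omega^2).$$
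Then $r^Tg/\rho=\vartheta/\lambda$ and $t^TWg/\rho=1/(\mu\lambda N)$.

*The new direction.* Since $T/\rho=1/\mu$, formula (2.3) reads
$$W_+=W-\frac{rt^TW+Wtr^T}{\rho}+\Big(1+\frac1\mu\Big)\frac{rr^T}{\rho}.$$
The vectors $r$ and $Wt$ are $O(\omega^2)$, and $\rho$ is of exact order $\omega^3$, so $W_+=W+O(\omega)$. With $g_+=g+t$ and $W_+t=r$, we obtain
$$W_+g_+=\omega u-\vartheta\omega(u+q)+\Gamma r/\lambda,$$
where
$$\Gamma:=\vartheta+\lambda+\frac{\vartheta-1/N}{\mu}=\vartheta+\lambda-\kappa\omega S+O(\omega^2).$$
In $W_+g_+/\omega$, the coefficients of $u$ and $q$ are therefore
$$1-\vartheta+\Gamma\mu_1=\mu+O(\omega)\quad\text{and}\quad \Gamma(1-\delta)-\vartheta=\omega(\sigma a-\kappa S)+O(\omega^2).$$
Since $g_+^Tu=1+\lambda$, this shows that $\omega_+=\omega(\mu+O(\omega))$ and
$$u_+=(1+O(\omega))\,u+\frac\omega\mu(\sigma a-\kappa S)\,q+O(\omega^2). \tag{3.6}$$
Together with $W_+=W+O(\omega)$, these estimates prove (3.5).

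*The new discrepancy.* We have $Mu=o(1)$ because $Mv_*=0$. By (3.2), $M(v(x_+)-v(x))=\alpha\omega c+o(\omega)$. Applying $M$ to $\omega_+b_+=u_+-v(x_+)$ and using (3.6) gives
$$\mu Mb_+=Mb+\frac1\mu\big(\sigma a_*-\kappa z^TZz\big)MZz-\alpha c+o(1).$$
Substituting $Mb=\frac12\alpha c-a_*z$, and likewise for $b_+$, yields $z_+=F(Z,z)+o(1)$. □

We call $(Z_*,z_*)$ *attracting* if $Z_*\succeq0$ has kernel spanned by $g_*$, and $z_*$ is a fixed point of $F(Z_*,\cdot):V\to V$ at which the derivative has spectral radius less than one.

**Lemma 3.4** *If $(Z_*,z_*)$ is attracting, then there is $\Delta_0>0$ such that the run stalls, with limit in $U$, whenever its initial state satisfies*
$$\Delta+\|Z-Z_*\|+\|z-z_*\|<\Delta_0. \tag{3.7}$$

*Proof* Choose a norm on $V$ in which the derivative has norm less than one. Then $F(Z_*,\cdot)$ maps a small closed ball $\mathcal B$ about $z_*$ in this norm into a strictly smaller concentric ball. By Lemma 3.3, there is $\Delta_1>0$ with the following property: if $z\in\mathcal B$ and $\Delta+\|Z-Z_*\|\le\Delta_1$, then the iteration is concave, (3.5) holds, and $z_+\in\mathcal B$. We take $\Delta_1$ small enough that, for these states, the search segment lies in $U$ and $\|g\|\ge\frac12\|g_*\|$.

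Choose $\Delta_0$ so that $\Delta_0(1+C/(1-\mu'))\le\Delta_1$ and (3.7) implies $z\in\mathcal B$. By induction, every state of the run has $z_k\in\mathcal B$, $\omega_k\le(\mu')^k\omega_0$, and
$$\|x_k-x_0\|+\|Z_k-Z_0\|\le C\omega_0/(1-\mu').$$
All iterations are concave, the steps are summable, and the limiting gradient is nonzero. □

The term $h$ in (3.4) comes from third derivatives and need not be small. The next lemma shows that it can always be balanced by the choice of $Z_*$.

**Lemma 3.5** *If $A_*$ has exactly one negative eigenvalue and $\sigma>0$, then an attracting pair exists.*

*Proof* For $n=1$ we have $V=\{0\}$ and take $Z_*=0$, so let $n\ge2$. By (3.1), $g_*^\perp$ is the $A_*$-orthogonal complement of $v_*$, and $v_*^TA_*v_*<0$. Hence $A_*$ is positive definite on $g_*^\perp$. Since $A_*^{-1}V=g_*^\perp$, the form $y^TA_*^{-1}y'$ is an inner product on $V$.

Choose a basis $y_1,\dots,y_{n-1}$ that is orthonormal for this form and has $h=h_1y_1$ with $h_1\ge0$. For positive numbers $K_i$, let
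$$Z_*:=\sum_iK_i\,(A_*^{-1}y_i)(A_*^{-1}y_i)^T.$$
This matrix has the required kernel, and $MZ_*y_i=K_iy_i$. In coordinates $z=\sum_iz^iy_i$, with $h_i=0$ for $i\ge2$,
$$F^i(Z_*,z)=\frac{z^i}{\mu}-\frac{K_iz^i}{\mu^2}\Big(\sigma-\frac\kappa{a_*}\sum_jK_j(z^j)^2\Big)+h_i .$$
For $\tau\in[0,\sigma/3)$, set
$$K_1:=\frac{\mu}{\sigma-3\tau},\qquad K_i:=\frac{\mu}{\sigma-\tau}\ \ (i\ge2),\qquad \ell:=\sqrt{\frac{a_*\tau}{\kappa K_1}},\qquad z_*:=\ell y_1.$$
The Jacobian at $z_*$ is diagonal. Its first entry is $1/\mu-K_1(\sigma-3\tau)/\mu^2=0$, and the others are $1/\mu-K_i(\sigma-\tau)/\mu^2=0$.

The point $z_*$ is fixed if and only if
$$\ell\,\big(1+2\tau K_1/\mu^2\big)=h_1 .$$
The left side is continuous in $\tau$ and vanishes at $\tau=0$. It tends to infinity as $\tau\to\sigma/3$, because $\ell K_1=(a_*\tau K_1/\kappa)^{1/2}$. Some $\tau$ therefore solves the equation. □

### 3.2 Runs that may sample

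The positive statements require control of arbitrary runs. The probabilistic part of the next proof follows the usual pattern for gradient sampling [2, 10].

**Lemma 3.6** *Almost surely, an infinite run with bounded iterates has the following properties.*

*(a) If the set $\mathcal K$ of regular iterations is infinite, then $\sum_{k\in\mathcal K}\|\hat g_k\|^2_{W_k}<\infty$ and $\hat g_k-\nabla f(x_k)\to0$.*

*(b) If $\mathcal K$ is finite, then $\liminf_k\|\nabla f(x_k)\|=0$.*

*Proof* By (2.2a),
$$\sum_k\alpha_k\|\hat g_k\|_{W_k}^2<\infty. \tag{3.8}$$
Also, $X_k$ lies within $\epsilon_k$ of $x_k$, so $\epsilon_k\to0$ implies $\hat g_k-\nabla f(x_k)\to0$. In case (a), (2.1) and (3.8) give the summability. Step 3 then reduces the radius infinitely often, which proves (a).

In case (b), the eigenvalues of all $W_k$ lie in a compact subset of $(0,\infty)$, so $s_k\to0$ by (3.8). If $\epsilon_k\to0$, then $\hat g_k\to0$ along the iterations that reduce the radius, and the claim follows. Suppose instead that $\epsilon_k$ is eventually constant.

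The samples are translated and scaled terms of an independent uniform sequence in the unit ball. Almost surely, that sequence has arbitrarily long and arbitrarily late strings of consecutive terms in every neighborhood of zero. By Assumption 2.1 and $s_k\to0$, there is thus a subsequence of indices $k$ for which all points drawn in the preceding $p+1$ iterations lie within $o(1)$ of $x_k$. These points remain in the sampling balls during those iterations, and older points are discarded first. Along the subsequence, we conclude that $|X_k|=p+1$, that $X_k$ lies within $o(1)$ of $x_k$, and that $\hat g_k-\nabla f(x_k)\to0$.

Suppose that the gradients are bounded away from zero. Then so is $\|\hat g_k\|_{W_k}$ on a tail of the subsequence. The directions are bounded and, by the least-norm property, satisfy $\nabla f(x_k)^Td_k\le-\|\hat g_k\|_{W_k}^2$. Uniform continuity of $\nabla f$ on bounded sets gives $\theta_0\in(0,\overline\alpha]$ such that (2.2a) holds on this tail for all $\theta\in(0,\theta_0]$. The line search therefore keeps $l'\ge\theta_0$. It cannot return zero with a full sample set, so $\alpha_k\ge\gamma\theta_0$. This contradicts (3.8). □

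### 3.3 Proofs of the main results

*Proof (Theorem 3.1)* **Part (a).** Take $f=f_*$ and choose $R$ with $\mu(R+\|h\|+1)\le R$. Note that $F(0,z)=z/\mu+h$. By Lemma 3.3, there is $\Delta_1>0$ such that, if $\|z\|\le R$ and $\max\{\|x-x_*\|,\omega,\|Z\|\}\le\Delta_1$, then the iteration is concave, (3.5) holds, and
$$\|z_+-z/\mu-h\|\le1. \tag{3.9}$$
Fix $\omega_0>0$ so small that $L:=C\omega_0/(1-\mu')$ satisfies $2L+\omega_0\le\Delta_1$.

As in the Lyapunov–Perron construction of stable manifolds, we solve for the whole trajectory at once. Let $\mathcal Q$ be the set of sequences $(x_0,z_0,z_1,\dots)$ with $\|x_0-x_*\|\le L$, $z_k\in V$, and $\|z_k\|\le R$. It is convex, and compact in the product topology.

Given an element of $\mathcal Q$, let $Z_0$ be $\omega_0$ times the orthogonal projector onto $\nabla f(x_0)^\perp$. Recursively, let $(x_{k+1},\omega_{k+1},Z_{k+1},z_k^+)$ be the result of one iteration from the state $(x_k,\omega_k,Z_k,z_k)$. By (3.5) and induction,
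$$\omega_k\le(\mu')^k\omega_0,\qquad \|x_k-x_*\|\le2L,\qquad \|Z_k\|\le\omega_0+L,$$
so (3.5) and (3.9) apply at every stage. Define
$$x_0':=x_*-\sum_{k\ge0}(x_{k+1}-x_k),\qquad z_k':=z_k+\mu(z_{k+1}-z_k^+).$$
Then $\|x_0'-x_*\|\le L$, and (3.9) gives $\|z_k'\|\le\mu(R+\|h\|+1)\le R$.

This defines a map from $\mathcal Q$ to itself. It is continuous, since each stage depends continuously on finitely many coordinates and the series converges uniformly. By the Schauder–Tychonoff theorem, it has a fixed point. At that point, $z_k^+=z_{k+1}$ for all $k$, so the states form a run of concave iterations. The equation $x_0'=x_0$ says that $x_k\to x_*$.

**Part (b).** Lemma 3.5 provides an attracting pair. Condition (3.7) defines an open set of triples $(f,x_0,W_0)$. This set contains the triple with $f=f_*$ and state $(x_*,\omega,Z_*,z_*)$ for small $\omega>0$, and hence a product neighborhood of it. Lemma 3.4 applies throughout that neighborhood.

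**Part (c).** Consider a run that converges to $x_*$ and has the properties in Lemma 3.6. Since $\nabla f_*(x_*)\ne0$, the set $\mathcal K$ is infinite. Choose $k_0$ such that $x_k\in U$, and hence $s_k=A_*^{-1}t_k$, for all $k\ge k_0$. Choose $\beta\in(0,1]$ such that $W_{k_0}\succeq\beta A_*^{-1}$ and $\Lambda_1I\succeq\beta A_*^{-1}$.

By Lemma 2.3 and the choice of $\beta$, each alternative in Step 5 preserves $W_k\succeq\beta A_*^{-1}$ for $k\ge k_0$. Lemma 3.6(a) now gives
$$0=\lim_{k\in\mathcal K}\|\hat g_k\|^2_{W_k}\ge\beta\chi(x_*)>0,$$
a contradiction. □

*Proof (Theorem 3.2)* **Part (a).** We use the linear growth estimate from Powell's analysis [13]. The iterates remain in a compact convex set on which $0\preceq\nabla^2f\preceq LI$ for some $L$. Thus $\|t_k\|^2\le Ls_k^Tt_k$. By (2.4) and $\rho\ge s^Tt$, a regular iteration increases $\|W_k^{-1}\|$ by at most $L$. At the $i$th regular iteration, therefore,
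$$W_k\succeq(C_0+iL)^{-1}I,\qquad C_0:=\max\{\|W_0^{-1}\|,1/\Lambda_1\}.$$
Since $\sum_i(C_0+iL)^{-1}=\infty$, both cases of Lemma 3.6 give $\liminf_k\|\nabla f(x_k)\|=0$ for an infinite run, almost surely. Some cluster point is then a minimizer, and monotonicity of $\{f(x_k)\}$ implies that all of them are. A finite run stops at a stationary point, which is a minimizer.

**Part (b).** Let $\mathcal G$ consist of the functions in $\mathcal F$ having a point where the Hessian is nonsingular with exactly one negative eigenvalue and $\chi<0$. This is an open set of nonconvex functions, and Theorem 3.1 gives the stated conclusions for its members. It remains to prove density.

Let $f\in\mathcal F$ be nonconvex. The least eigenvalue of its Hessian is nonnegative at a minimizer and negative somewhere, so it vanishes at some point $\bar x$. Let $w$ be a unit null vector of $\nabla^2f(\bar x)$. Add to $f$ the polynomial
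$$\theta_1w^T(x-\bar x)+\tfrac12(x-\bar x)^T\big(\theta_2(I-ww^T)-\theta_3ww^T\big)(x-\bar x),$$
multiplied by a fixed smooth function of compact support that equals one near $\bar x$.

Choose $\theta_1$ arbitrarily small so that the new gradient $g$ at $\bar x$ has $w^Tg\ne0$. For $\theta_2,\theta_3>0$, the new Hessian at $\bar x$ is nonsingular with exactly one negative eigenvalue, and
$$\chi(\bar x)\le-\frac{(w^Tg)^2}{\theta_3}+\frac{\|g\|^2}{\theta_2}.$$
Taking $\theta_2$ small and then $\theta_3$ much smaller gives members of $\mathcal G$ arbitrarily close to $f$. □

## 4 Examples with the Published Parameters

The implementation in [4, §4.1] uses $\overline\alpha=1$, $\gamma=1/2$, $\underline J=5$, $\overline J=10$, $\mu=1/5$, and $\underline\alpha=\xi=10^{-4}$. Hence
$$\alpha=127/128,\qquad \sigma=123/640>0.$$
Its default initial matrix is $W_0=I$ whenever $\|\nabla f(x_0)\|\le1$. The examples below remain valid for any smaller $\xi>0$.

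### 4.1 The Rosenbrock function

For $f(x,y)=100(y-x^2)^2+(1-x)^2$, the point $(0,0.01)$ has gradient $(-2,2)$ and Hessian $\operatorname{diag}(-2,200)$. Thus $\chi=-1.98$. By Theorem 3.1, this point is the limit of a run, and each of its neighborhoods contains the limits of stalling runs from an open set of pairs $(x_0,W_0)$.

### 4.2 The default initial matrix

The initial matrices in Theorem 3.1(b) depend on the function. Near suitable saddle points, however, the identity matrix already leads to an attracting pair.

**Proposition 4.1** *Let $\xi<1$, and let $f$ be $C^3$ near a stationary point $\bar x$. Suppose that the eigenvalues of $\nabla^2f(\bar x)$ satisfy*
$$\lambda_1<0\quad\text{and}\quad|\mu-\sigma\lambda_i|<\mu^2\ \text{ for }i=2,\dots,n. \tag{4.1}$$
*Then every neighborhood of $\bar x$ contains a nonempty open set of points from which the run with $W_0=I$ stalls.*

*Proof* Use orthonormal eigenvector coordinates centered at $\bar x$, with first basis vector $e_1$. Let $f_*(x):=\frac12\sum_i\lambda_i(x^i)^2$. By induction, the run on $f_*$ from $(e_1,I)$ consists of concave iterations, with
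$$W_k=\operatorname{diag}(\mu^k,1,\dots,1),\qquad x_{k+1}=(1+\alpha|\lambda_1|\mu^k)\,x_k.$$
It converges to a nonzero multiple $x_*$ of $e_1$, where $\chi(x_*)=\lambda_1\|x_*\|^2<0$.

Its states have $z_k=0$ and $Z_k=Z_*:=I-e_1e_1^T$. Here $h=0$, and the derivative of $F(Z_*,\cdot)$ at zero has eigenvalues $(\mu-\sigma\lambda_i)/\mu^2$ for $i\ge2$. By (4.1), the pair $(Z_*,0)$ is attracting. Since $\omega_k\to0$, the state at some iteration $k_1$ satisfies (3.7).

The inequalities defining a concave iteration hold strictly during the first $k_1$ iterations. These iterations therefore remain concave, and their result varies continuously, under small changes of $x_0$ and $C^3$-small changes of $f_*$ on a large ball. By Lemma 3.4, all such runs stall.

Finally, the functions $x\mapsto\theta^{-2}(f(\bar x+\theta x)-f(\bar x))$ converge to $f_*$ in $C^3$ on that ball as $\theta\to0$. The map $(x,W)\mapsto(\bar x+\theta x,W)$ takes their concave iterations to those of $f$, which proves the result. □

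For the published parameters, (4.1) holds if $\lambda_1<0$ and the other eigenvalues lie in $[0.84,1.24]$. Thus, in every dimension, the algorithm with default settings stalls from an open set of starting points on the double well
$$f(x)=\tfrac14\big((x^1)^2-1\big)^2+\tfrac12\sum_{i\ge2}(x^i)^2.$$
The same holds for every sufficiently small $C^3$ perturbation of it, since the saddle point and (4.1) persist.

## 5 Conclusion

We have shown that, under Assumption 2.1, BFGS-GS guarantees stationarity for the convex functions in $\mathcal F$ and for at most a nowhere dense set of the nonconvex ones. When $\alpha+\mu>1$, as in the published implementation, the generic failure occurs on an open set of initial data. The constructions use the line search only through the constant step size in Lemma 2.2. They therefore also apply to the update (2.3) with Armijo backtracking from a unit step, for which $\sigma=\mu>0$ whatever the damping parameter.

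Our results do not estimate the size of these open sets, and they do not cover line searches that always enforce the curvature condition. The converse in Theorem 3.1(c) is proved only for locally quadratic functions and leaves the case $\chi=0$ undecided. It also remains open whether Theorem 3.1(b) holds for $\sigma\le0$. For $n\ge2$, a different mechanism would be needed: on a quadratic with exactly one negative eigenvalue, the map (3.4) then expands every nonzero vector by a factor of at least $1/\mu$ in the inner product of Lemma 3.5.
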